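\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\bar\mu}
\newcommand{\Fs}{F^\star}

\title{The exact optimal fidelity of inverse-free quantum state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every $n$ and $d$, the best expected fidelity with which the state $U\ket d$ can be estimated from $n$ forward queries to an unknown $d$-dimensional unitary $U$. It is the largest zero in an explicit finite family of Jacobi polynomials. A parallel protocol attains it, and no adaptive protocol exceeds it. The optimal infidelity is $(1+o(1))\,d^3/(n(n+d^2))$ as $d$ and $n/d$ grow. This halves the infidelity achieved by Chen (2025) and shows that no further improvement is possible. It follows that estimation to trace distance $\eps$ has query complexity $\Theta(\min\{d^{3/2}/\eps,d/\eps^2\})$, as Chen conjectured; the previous lower bound was $\widetilde\Omega(d/\eps)$. We also show that $n$ forward queries give a better fidelity than $n$ copies of the state if and only if $(n+1)(n+2-d)>d(d-1)^2$.
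\end{abstract}

\section{Introduction}

How well can a state be learned from a device that prepares it but cannot be run backwards? If the device only hands out copies of a $d$-dimensional pure state, the best expected fidelity from $n$ copies is known exactly: it is $(n+1)/(n+d)$~\cite{BM99}. If we may query a preparation unitary $U$ and its inverse, then $\widetilde\Theta(d/\eps)$ queries are necessary and sufficient for trace distance $\eps$~\cite{vACGN23}.

Between these lies the inverse-free model, in which $U$ can be applied to arbitrary inputs but $U^{-1}$ is unavailable. Chen~\cite{Che25} showed that Heisenberg scaling survives in this model. His protocol has expected infidelity $O(d^3/(n(n+d^2)))$, and hence query complexity $O(\min\{d^{3/2}/\eps,d/\eps^2\})$. He conjectured that this query complexity is optimal. At high precision it exceeds the lower bound of~\cite{vACGN23} by a factor of about $\sqrt d$.

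\subsection{Our results}

We solve the inverse-free problem exactly.

\begin{problem}[State estimation]\label{prob}
An unknown unitary $U$ acts on $\mathcal H=\mathbb C^d$, where $d\ge2$. A protocol makes at most $n$ queries to $U$ or controlled-$U$, and may use ancillas, adaptivity and arbitrary measurements. It outputs a description of a unit vector $\ket\psi$. Find
\[
\Fs(n,d)=\sup_{\textup{protocols}}\ \inf_U\ \E\big[|\bra\psi U\ket d|^2\big].
\]
\end{problem}

Write $P_k^{(\alpha,\beta)}$ for the Jacobi polynomials. For integers $a,b\ge1$, let $\tau(a,b)\in(0,1)$ be the largest zero of
\[
t\longmapsto P^{(d-2,\,|a-b|)}_{\min\{a,b\}}(2t-1).
\]

\begin{theorem}\label{thm:main}
For all $n\ge0$ and $d\ge2$,
\[
\Fs(n,d)=\max_{L\in\mathbb Z,\ 0\le L\le n/(d-1)}\ \tau\big(L+1,\ n+1-(d-1)L\big).
\]
A parallel protocol with no reference system attains this fidelity for every $U$. No protocol exceeds it, even on average over Haar-random $U$.
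\end{theorem}

The term $L=0$ equals $(n+1)/(n+d)$, the fidelity obtainable from copies. The theorem has three consequences, which are proved in Section~\ref{sec:cor}. The first identifies the rate together with its constant.

\begin{corollary}\label{cor:rate}
Let $Y=\dfrac{(d-1)^3}{(n+1)(n+1+d(d-1))}$. Uniformly in $n\ge0$ and $d\ge2$,
\[
Y\le\frac{1-\Fs(n,d)}{\Fs(n,d)}\le\min\{8,\ 1+O(d^{-1/2})\}\cdot Y .
\]
For fixed $d$, we have $n^2(1-\Fs(n,d))\to(d-1)j_{d-2,1}^2$ as $n\to\infty$, where $j_{d-2,1}$ is the first positive zero of the Bessel function $J_{d-2}$.
\end{corollary}

When $d\to\infty$ and $n/d\to\infty$, the optimal infidelity is therefore asymptotic to $d^3/(n(n+d^2))$. The infidelity computed in~\cite[Lemma 4.3]{Che25} is asymptotic to twice this value. The second consequence is Chen's conjecture.

\begin{corollary}\label{cor:query}
There is a constant $\eps_0>0$ such that, for all $d\ge2$ and $0<\eps\le\eps_0$, estimating $U\ket d$ to trace distance $\eps$ with probability at least $2/3$ takes $\Theta(\min\{d^{3/2}/\eps,\,d/\eps^2\})$ forward queries.
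\end{corollary}

The third locates the point, near $n=d^{3/2}$, at which queries first become more useful than copies.

\begin{corollary}\label{cor:threshold}
$\Fs(n,d)>\frac{n+1}{n+d}$ if and only if $(n+1)(n+2-d)>d(d-1)^2$.
\end{corollary}

\subsection{Related work}

\paragraph{Exact optimal estimation.}
For $d=2$, Problem~\ref{prob} amounts to sending a spatial direction with $n$ spins. Bagan et al.~\cite{BBBMT01} expressed the optimal fidelity through zeros of Legendre and Jacobi polynomials; see also Peres and Scudo~\cite{PS01}. Theorem~\ref{thm:main} extends their result to all dimensions. The case $d=n=2$ of Corollary~\ref{cor:threshold} is the advantage of antiparallel spins found by Gisin and Popescu~\cite{GP99}. Parallel protocols are known to be optimal for covariant estimation of a unitary~\cite{CDP08}. This turns such tasks into eigenvalue problems on Young diagrams, as in the asymptotic solution for $\mathrm{SU}(3)$ unitary estimation in~\cite{YYM25}. Our contribution is to solve the eigenvalue problem that arises for one column of $U$.

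\paragraph{Lower bounds without inverses.}
Tang and Wright~\cite{TW25} proved that inverse-free amplitude estimation needs $\Omega(\min\{d,1/\eps^2\})$ queries. This was improved to $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ in~\cite{ACCGL26,ELZ26}. Isogai, Yoshida and Murao~\cite{IYM26} simulate $n$ forward queries by $n$ copies with error $n(r-1)/(d-1)$, when the state lies in a known $r$-dimensional subspace. These results do not reach the $d^{3/2}/\eps$ scale for an unrestricted state.

\subsection{Overview of techniques}

By the polynomial method~\cite{BBCMW01}, the fidelity of any protocol is bounded by the squared norm of multiplication by $\bra dU\ket d$ on polynomials of degree at most $n$. In the Gelfand--Tsetlin basis, this norm is the largest among the norms of certain nonnegative matrices $A_\mu$, one for each Young diagram $\mu$ with at most $d-1$ rows.

Chen's probe states belong to rectangular diagrams $\mu=(L,\dots,L)$. Our protocol keeps his probe vectors and his measurement, and optimizes $L$ and the amplitudes. The main task is to show that no other $\mu$ does better.

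For this we construct a positive test vector for $A_\mu^{\mathsf T}A_\mu$ from the Izergin determinant~\cite{Ize87}, in the manner of the algebraic Bethe ansatz~\cite{Sla18}. The vector depends on a finite set of real numbers. It certifies $\|A_\mu\|^2\le t$ whenever these numbers satisfy a system of Bethe inequalities. The diagram enters the system only through a scalar function $\omega_\mu$, and this function grows when the rows of $\mu$ are made more equal. One certificate therefore covers all diagrams of a given size. The comparison is inspired by Stieltjes's electrostatic treatment of zeros~\cite[Secs.~6.7--6.8]{Sze75}.

If $d-1$ divides $|\mu|$, the zeros of a Meixner polynomial solve the system. Otherwise we use the zeros of a two-term combination of Meixner polynomials. A discrete convexity argument then shows that such a size never beats both neighbouring rectangles.

\subsection{Discussion}

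\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Access & Optimal fidelity & Cost of trace distance $\eps$\\ \hline
Copies & $(n+1)/(n+d)$~\cite{BM99} & $\Theta(d/\eps^2)$\\ \hline
$U$ only & Theorem~\ref{thm:main} & $O(\min\{d^{3/2}/\eps,d/\eps^2\})$~\cite{Che25}\\
 & & $\Omega(\min\{d^{3/2}/\eps,d/\eps^2\})$ (this work)\\ \hline
$U$ and $U^{-1}$ & --- & $\widetilde\Theta(d/\eps)$~\cite{vACGN23}\\ \hline
\end{tabular}
\caption{Pure state estimation in three access models.}\label{tab}
\end{table}

Table~\ref{tab} shows that losing the inverse costs a factor $\widetilde\Theta(\min\{\sqrt d,1/\eps\})$. Our results concern queries only, and we do not bound the gate complexity of the protocol. We also leave open the exact optimum for figures of merit other than the fidelity.

\section{Preliminaries}

Throughout, $m=d-1$. For $t\in(0,1)$ we write $\eta=1-t$ and $y=\eta/t$. With $n$ fixed, an integer $L$ is \emph{admissible} if $0\le L\le n/m$. We put
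\[
\tau_L=\tau(L+1,n+1-mL),\qquad F_n=\max_{L\textup{ admissible}}\tau_L .
\]

\subsection{Gelfand--Tsetlin basis and Clebsch--Gordan coefficients}

Let $\lambda$ be a Young diagram with at most $d$ rows, and let $\bl_k=\lambda_k+d-k$. The corresponding irreducible representation $\mathtt q_\lambda$ of $\mathbb U_d$ has dimension $D_\lambda=\prod_{i<j}(\bl_i-\bl_j)/(j-i)$. Its Gelfand--Tsetlin basis $\{\ket T\}$ is indexed by semistandard tableaux of shape $\lambda$ with entries in $[d]$. The functions
\[
e_{T,T'}(U)=\sqrt{D_\lambda}\,\bra T\mathtt q_\lambda(U)\ket{T'},\qquad|\lambda|\le n,
\]
form a Haar-orthonormal basis of the polynomials of degree at most $n$ in the entries of $U$.

Deleting the entries $d$ from $T$ leaves a tableau $T^-$. Its shape $\mu$ has at most $m$ rows and \emph{interlaces} $\lambda$, that is, $\lambda_j\ge\mu_j\ge\lambda_{j+1}$. Put $\mu_d=0$ and $\bmu_j=\mu_j+d-j$, and define
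\begin{equation}\label{eq:pq}
p_k(\lambda)=\frac{\prod_{j\le m}(\bl_k+1-\bmu_j)}{\prod_{j\ne k}(\bl_k-\bl_j)},\qquad
q_k(\lambda)=\frac{\prod_{j\le m}(\bl_k-\bmu_j)}{\prod_{j\ne k}(\bl_k-\bl_j)} .
\end{equation}
Let $T_k$ be $T$ with an entry $d$ appended to row $k$. The Clebsch--Gordan rule (\cite[Sec.~18.2.10]{VK92}, in the form of~\cite[Eqs.~(8)--(9)]{Che25}) states that
\begin{equation}\label{eq:cg}
\ket T\otimes\ket d=\sum_kC_k^T\ket{T_k},\qquad|C_k^T|^2=p_k(\lambda).
\end{equation}
Here $p_k(\lambda)=0$ when $T_k$ is not semistandard.

\subsection{The matrices \texorpdfstring{$A_\mu$}{A}}

Fix $n$ and $\mu$ with $|\mu|\le n$. The columns of $A_\mu$ are indexed by the diagrams of size $n$ that $\mu$ interlaces, and its rows by those of size $n+1$. Its nonzero entries are
\[
(A_\mu)_{\lambda+e_k,\lambda}=p_k(\lambda)\sqrt{D_\lambda/D_{\lambda+e_k}} .
\]
The dimension formula gives $D_\lambda\,p_k(\lambda)=D_{\lambda+e_k}\,q_k(\lambda+e_k)$. Define
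\[
(Qg)(\lambda)=\sum_{k:\ \lambda_k>\mu_k}q_k(\lambda)\,g(\lambda-e_k),\qquad
(Pg)(\lambda)=\sum_kp_k(\lambda)\,g(\lambda+e_k).
\]
Then $A_\mu(\sqrt D\,g)=\sqrt D\,Qg$ and $A_\mu^{\mathsf T}(\sqrt D\,g)=\sqrt D\,Pg$. Hence $A_\mu^{\mathsf T}A_\mu$ is similar to the entrywise nonnegative matrix $PQ$. In particular, if $g>0$ and $PQg\le tg$ entrywise, then $\|A_\mu\|^2\le t$.

\subsection{Meixner polynomials}

For integers $b\ge0$, let
\[
M_b(x)={}_2F_1(-b,-x;m;-y)=\sum_{j=0}^b\frac{(-b)_j(-x)_j}{(m)_j\,j!}(-y)^j .
\]
These polynomials are orthogonal for the weight $(m)_xt^x/x!$ on $x=0,1,2,\dots$. They satisfy~\cite[Sec.~9.10]{KLS10}
\begin{align}
t(x+m)M_b(x+1)+xM_b(x-1)&=\big(t(x+m)+x-\eta b\big)M_b(x),\label{eq:diff}\\
t(b+m)M_{b+1}(x)+bM_{b-1}(x)&=\big(t(b+m)+b-\eta x\big)M_b(x).\label{eq:rec}
\end{align}
The zeros of $M_b$ are positive and simple, and there is an integer strictly between any two of them~\cite[Secs.~3.3 and 3.41]{Sze75}. Let $\xi_b=\xi_b(t)$ be the smallest zero; it decreases with $b$. Since $M_b(0)=1$, the polynomial $M_b$ is positive and decreasing on $(-\infty,\xi_b)$ for $b\ge1$.

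For integers $a,b\ge0$ we have $M_b(a)=M_a(b)$. For $1\le a\le b$, Pfaff's transformation gives
\[
t^aM_b(a)={}_2F_1(-a,b+m;m;1-t)\ \propto\ P_a^{(m-1,b-a)}(2t-1).
\]
So $\tau(a,b)$ is the largest $t\in(0,1)$ for which $M_b(a)=0$. Also, as a polynomial in $y$, $M_b(a)$ has degree $\min\{a,b\}$ and only positive zeros.

\section{Estimation protocol}\label{sec:protocol}

Fix an admissible $L$, and set $N=n-mL$ and $t=\tau_L$. Let $\mu=(L,\dots,L)$ have $m$ rows. The diagrams of size $n$ that $\mu$ interlaces are
\[
\gamma_i=(N+L-i,L,\dots,L,i),\qquad0\le i\le\min\{L,N\}.
\]
Following~\cite{Che25}, let $\Gamma_i$ be the tableau of shape $\gamma_i$ for which $\Gamma_i^-$ has shape $\mu$. Fix a unit vector $\ket{\bot_i}$ in the multiplicity space of $\mathtt q_{\gamma_i}$ in $\mathcal H^{\otimes n}$. Choose real amplitudes with $\sum_ic_i^2=1$ and
\[
c_i\ \propto\ \sqrt{D_{\gamma_i}}\;t^{-i}M_{N-i}(L-i).
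\]
This is possible because the last of these numbers is nonzero.

\medskip\noindent\textbf{Protocol 1} (estimating $U\ket d$).
\begin{enumerate}
\item Prepare $\sum_ic_i\ket{\Gamma_i}\ket{\bot_i}$ and apply $U^{\otimes n}$.
\item Measure the POVM $\{\ket{\Phi_V}\bra{\Phi_V}\,\mathrm dV\}_{V\in\mathbb U_d}$, where $\ket{\Phi_V}=\sum_i\sqrt{D_{\gamma_i}}\,\mathtt q_{\gamma_i}(V)\ket{\Gamma_i}\ket{\bot_i}$.
\item On outcome $V$, return $V\ket d$.
\end{enumerate}
By Schur orthogonality, the POVM elements integrate to a projector whose range contains the measured state.

\begin{lemma}\label{lem:protocol}
For every $U$, Protocol 1 has expected fidelity $\tau_L$.
\end{lemma}

\begin{proof}
The outcome has density $|f(V^\dagger U)|^2$, where $f=\sum_ic_ie_{\Gamma_i,\Gamma_i}$. By Haar invariance and~\eqref{eq:cg}, the expected fidelity is $\int|U_{dd}f(U)|^2\,\mathrm dU=\|A_\mu c\|^2$.

Describe a diagram $\lambda$ that $\mu$ interlaces by $\alpha=\lambda_1-L$ and $\beta=L-\lambda_d$. From~\eqref{eq:pq},
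\[
(p_1,\,p_d,\,q_1,\,q_d)=\frac{(\alpha+m,\ \beta,\ \alpha,\ \beta+m)}{\alpha+\beta+m},
\]
and the other rows do not contribute. Let $G(\alpha,\beta)=t^\beta M_\alpha(\beta)$. The first identity of Fact~\ref{fact:meixner}(c), together with the symmetry $M_\alpha(\beta)=M_\beta(\alpha)$, gives
\begin{align*}
(\alpha+m)G(\alpha+1,\beta)+\beta G(\alpha,\beta-1)&=(\alpha+\beta+m)G(\alpha,\beta),\\
\alpha G(\alpha-1,\beta)+(\beta+m)G(\alpha,\beta+1)&=t(\alpha+\beta+m)G(\alpha,\beta).
\end{align*}
The first line says $PG=G$. The second says $QG=tG$ on diagrams of size $n+1$, except that $Q$ omits the term $G(\alpha,\beta+1)$ when $\lambda_d=0$. The omitted term is $G(N+1,L+1)$, which vanishes because $t=\tau_L$. Hence $PQG=tG$. Since $c\propto\sqrt D\,G$, we get $\|A_\mu c\|^2=t$.
\end{proof}

\section{Bounding the fidelity of every protocol}

\subsection{Reduction to the matrices \texorpdfstring{$A_\mu$}{A}}

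\begin{lemma}\label{lem:reduction}
Suppose $\|A_\mu\|^2\le t$ for all $\mu$, with $n$ replaced by any $n'\le n$. Then every $n$-query protocol has Haar-average fidelity at most $t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cg},
\[
U_{dd}\,e_{T,T'}=\sum_k\overline{C_k^T}\,C_k^{T'}\sqrt{D_\lambda/D_{\lambda+e_k}}\;e_{T_k,T'_k}.
\]
Multiplication by $U_{dd}$ is therefore a direct sum of blocks, labelled by $|\lambda|$, $T^-$ and $T'^-$. Suppose $T^-$ and $T'^-$ have shapes $\mu$ and $\nu$. Each entry of the block has modulus equal to the geometric mean of the corresponding entries of $A_\mu$ and $A_\nu$. By Cauchy--Schwarz, the block has norm at most $(\|A_\mu\|\|A_\nu\|)^{1/2}$.

Thus $\int|U_{dd}f|^2\le t\int|f|^2$ for every polynomial $f$ of degree at most $n$. Substituting $U\mapsto WU$ with $W\ket d=\ket\psi$, we obtain
\begin{equation}\label{eq:poly}
\int|\bra\psi U\ket d|^2\,|f(U)|^2\,\mathrm dU\le t\int|f(U)|^2\,\mathrm dU
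\end{equation}
for every unit vector $\ket\psi$.

Now purify a protocol and defer its measurements. Its final state is a vector-valued polynomial of degree at most $n$ in the entries of $U$, so it stays in a fixed finite-dimensional space. On that space the final POVM has a positive semidefinite density with respect to its trace measure. The output $\ket\psi$ therefore has a density of the form $\sum_i|f_{\psi,i}(U)|^2$, with $\deg f_{\psi,i}\le n$. Apply~\eqref{eq:poly} to each term and integrate over $\psi$.
\end{proof}

\subsection{A certificate from Bethe inequalities}

Let $\chi(u,v)=(u-v+1)/(u-v)$. When an argument of $\chi$ is a set, we take the product over its elements. We write $Z_z$ for $Z\setminus\{z\}$. For $z\le0$, let
\[
\omega_\mu(z)=\prod_{j=1}^m\frac{\bmu_j-z}{\bmu_j+1-z}.
\]

\begin{lemma}\label{lem:certificate}
Let $Z\subset(-\infty,0]$ consist of $n+1-|\mu|$ numbers, including $0$, whose pairwise distances exceed $1$. If
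\begin{equation}\label{eq:bethe}
\omega_\mu(z)\,\chi(z,Z_z)\le t\,\chi(Z_z,z)\qquad\text{for all }z\in Z,
\end{equation}
then $\|A_\mu\|^2\le t$.
\end{lemma}

\begin{proof}
Identify a diagram $\lambda$ that $\mu$ interlaces with the set
\[
S=\bigcup_{k=1}^d\{\bmu_k+1,\dots,\bl_k\}.
\]
By interlacing, the union is disjoint, so $S$ consists of $|\lambda|-|\mu|$ positive integers. Partial fractions and telescoping give
\begin{equation}\label{eq:genq}
\sum_k\frac{q_k(\lambda)}{v-\bl_k}=\frac{\prod_{j\le m}(v-\bmu_j)}{\prod_k(v-\bl_k)}=\frac{\chi(v,S)}v .
\end{equation}
Using this at $v=z-1$, together with $\chi(z-1,s)=1/\chi(s,z)$, we also get
\begin{equation}\label{eq:genp}
\sum_k\frac{p_k(\lambda)}{\bl_k+1-z}=-\frac{\prod_{j\le m}(z-\bmu_j)}{\prod_k(z-1-\bl_k)}=\frac{\omega_\mu(z)}{(1-z)\,\chi(S,z)} .
\end{equation}
Taking residues in~\eqref{eq:genq} shows that
\begin{equation}\label{eq:Q}
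(Qg)(S)=\sum_{s\in S}\frac{\chi(s,S_s)}s\,g(S_s).
\end{equation}
The terms in which $s$ is not the last element of its row vanish, because $\chi(s,s+1)=0$.

Let $K$ be the Izergin determinant, whose definition and expansions are given in Fact~\ref{fact:izergin}. If $S$ consists of positive integers and $Z'\subseteq Z$ has the same size, then $K(S|Z')>0$. This follows by induction from~\eqref{eq:K1}, since $\chi(u,v)>0$ whenever $u>v$ or $|u-v|>1$. Define the positive test vector
\[
g(S)=\chi(S,0)\,K(S|Z_0).
\]
By~\eqref{eq:Q} and~\eqref{eq:K3} with $w=0$, we have $(Qg)(S')=K(S'|Z)$ on diagrams of size $n+1$. Then~\eqref{eq:K1} and~\eqref{eq:genp} give
\[
(PQg)(S)=\sum_kp_k(\lambda)\,K\big(S\cup\{\bl_k+1\}\,\big|\,Z\big)
=\sum_{z\in Z}\frac{\omega_\mu(z)\,\chi(z,Z_z)}{1-z}\,K(S|Z_z).
\]
On the other hand, \eqref{eq:K2} with $z_0=0$ reads
\[
g(S)=\sum_{z\in Z}\frac{\chi(Z_z,z)}{1-z}\,K(S|Z_z).
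\]
Comparing the two sums term by term, \eqref{eq:bethe} implies $PQg\le tg$.
\end{proof}

\subsection{Instantiating the certificate}

For $1\le h\le m$, define the increasing function
\[
\Omega_h(x)=\frac x{x+h}\cdot\frac{x+h+1}{x+m+1},\qquad x>0.
\]
The next lemma supplies the numbers for the certificate. Its proof is deferred to Section~\ref{sec:roots}.

\begin{lemma}\label{lem:roots}
Let $t=F_n$. Let $L\ge0$ and $0\le k<m$ be integers with $mL+k\le n$. Put $a=L+1$, $b=n+1-mL-k$ and $h=m-k$. Then there are real numbers $x_1,\dots,x_b$ with $x_1\ge a$ and $x_{i+1}-x_i>1$ such that
\begin{equation}\label{eq:roots}
\Omega_h(x_i)=t\prod_{j\ne i}\frac{x_i-x_j+1}{x_i-x_j-1}\qquad(1\le i\le b).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:protocol}, the fidelity $F_n$ is attained. By Fact~\ref{fact:meixner}(b), $\tau(a,b)$ increases with $b$, so $F_n$ increases with $n$. In view of Lemma~\ref{lem:reduction}, it remains to prove $\|A_\mu\|^2\le F_n$ for all $n$ and $\mu$.

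Write $|\mu|=mL+k$ with $0\le k<m$, and use the notation of Lemma~\ref{lem:roots}. If $\mu_1-\mu_m\ge2$, move a box from the last longest row to the first shortest row among the $m$ rows. Since $u\mapsto\log(u/(u+1))$ is concave, this does not decrease $\omega_\mu(z)$ for any $z\le0$. Repeating the move, we reach the diagram with $k$ rows of length $L+1$ and $h$ rows of length $L$. Its numbers $\bmu_1,\dots,\bmu_m$ form the set $\{a,\dots,a+m\}\setminus\{a+h\}$. Telescoping the product gives, for the original $\mu$,
\[
\omega_\mu(z)\le\Omega_h(a-z).
\]
Now take $z_i=x_1-x_i$ and $Z=\{z_1,\dots,z_b\}$. Since $0<a-z_i\le x_i$,
\[
\omega_\mu(z_i)\le\Omega_h(x_i)=F_n\,\frac{\chi(Z_{z_i},z_i)}{\chi(z_i,Z_{z_i})}.
\]
Lemma~\ref{lem:certificate} now gives $\|A_\mu\|^2\le F_n$.
\end{proof}

\section{Deferred lemmas and proofs}

\subsection{Some facts}

The facts in this subsection are standard. We include proofs to fix conventions.

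\begin{fact}\label{fact:izergin}
For sets $S=\{s_i\}$ and $Z=\{z_j\}$ of equal size, let
\[
K(S|Z)=\frac{\prod_{i,j}(s_i-z_j+1)}{\prod_{i<j}(s_i-s_j)(z_j-z_i)}\,\det\left[\frac1{(s_i-z_j)(s_i-z_j+1)}\right]_{i,j},
\]
with $K(\emptyset|\emptyset)=1$. The following identities of rational functions hold. If $|Z|=|S|+1$ and $z_0\in Z$, then
\begin{align}
K(S\cup\{v\}|Z)&=\sum_{z\in Z}\frac{\chi(S,z)\,\chi(z,Z_z)}{v-z}\,K(S|Z_z),\label{eq:K1}\\
\chi(S,z_0)\,K(S|Z_{z_0})&=\sum_{z\in Z}\frac{\chi(Z_z,z)}{z_0-z+1}\,K(S|Z_z).\label{eq:K2}
\end{align}
If $|S|=|Z|+1$, then
\begin{equation}\label{eq:K3}
K(S|Z\cup\{w\})=\sum_{s\in S}\frac{\chi(s,S_s)\,\chi(S_s,w)}{s-w}\,K(S_s|Z).
\end{equation}
\end{fact}

\begin{proof}
The function $K(S|Z)$ is symmetric in each set, and $K(S|Z)\prod_{i,j}(s_i-z_j)$ is a polynomial of degree less than $|S|$ in each variable. Isolating the singular entry of the determinant gives two reduction rules~\cite[Eqs.~(A.2), (A.4)]{BPRS13}:
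\begin{align*}
\operatorname*{Res}_{v=z}K(S\cup\{v\}|Z\cup\{z\})&=\chi(S,z)\,\chi(z,Z)\,K(S|Z),\\
K(S\cup\{v\}|Z\cup\{v+1\})&=-K(S|Z).
\end{align*}
By the first rule, \eqref{eq:K1} is the partial fraction expansion in $v$.

The quotient $K(S\cup\{v\}|Z)/\chi(v,Z)$ vanishes at infinity and has only simple poles, at $v=z-1$. By the second rule, it equals
\[
\sum_{z\in Z}\frac{\chi(Z_z,z)\,K(S|Z_z)}{v-z+1}.
\]
Letting $v\to z_0$ and using the first rule gives~\eqref{eq:K2}.

In the same way, expanding in $w$ gives
\[
\frac{K(S|Z\cup\{w\})}{\chi(S,w)}=\sum_{s\in S}\frac{\chi(s,S_s)\,K(S_s|Z)}{s+1-w},
\]
which is~\eqref{eq:K3}.
\end{proof}

\begin{fact}\label{fact:meixner}
\begin{enumerate}
\item[(a)] Consecutive zeros of $M_b$ are more than $1$ apart.
\item[(b)] The function $\xi_b(t)$ is strictly increasing in $t$. For integers $a,b\ge1$, at $t=\tau(a,b)$ we have $\xi_b=a$ and $\xi_a=b$.
\item[(c)] With $\Delta=tM_b(x)-M_b(x-1)$,
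\[
t(b+m)\big[M_{b+1}(x)-M_b(x)\big]=x\Delta,\qquad
t(b+m)\big[M_{b+1}(x)-M_{b+1}(x-1)\big]=(b+1)\Delta .
\]
\end{enumerate}
\end{fact}

\begin{proof}
(a) Let $\zeta$ be a zero such that $[\zeta-1,\zeta)$ contains no zero; the smallest zero is one such. By~\eqref{eq:diff}, $M_b(\zeta+1)$ and $M_b(\zeta-1)$ have opposite signs. So $(\zeta,\zeta+1]$ contains an even number of zeros. If it contained two, then $(\zeta,\zeta+1)$ would contain two integers. Hence it contains none, and we continue with the next zero.

(b) The number $\xi_b$ is the minimum, over nonzero real polynomials $\pi$ of degree less than $b$, of the mean of the distribution proportional to $\pi(x)^2(m)_xt^x/x!$. The derivative of this mean with respect to $\log t$ is a positive variance, which proves monotonicity. Also, $\xi_b$ is continuous in $t$, and it tends to infinity as $t\to1$ because $M_b\to1$ locally uniformly. At $t=\tau(a,b)$ we have $\xi_b\le a$. Strict inequality would give a larger $t$ with $M_b(a)=0$, which is impossible. The claim for $\xi_a$ follows by symmetry.

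(c) Let $G=-\frac ym\,{}_2F_1(-b,1-x;m+1;-y)$. Comparing coefficients of powers of $y$ gives
\begin{align*}
M_{b+1}(x)-M_b(x)&=xG,\\
M_{b+1}(x)-M_{b+1}(x-1)&=(b+1)G,\\
M_b(x)-(1+y)M_b(x-1)&=(b+m)G .
\end{align*}
The last line says $\Delta=t(b+m)G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:roots}}\label{sec:roots}

Put $e=b-h=n+1-m(L+1)$. Since $t\ge\tau_L$, Fact~\ref{fact:meixner}(b) gives $\xi_{e+m}\ge a$. If $e\ge1$, then $L+1$ is admissible, and likewise $\xi_e\ge a+1$. The first three steps interpolate between these two inequalities. The fourth constructs the numbers $x_i$.

\paragraph{Step 1: a recursion.}
For $1\le\beta\le e+m$, let $u_\beta=M_\beta(a)$ and $v_\beta=M_\beta(a+1)$. As $a\le\xi_\beta$, we have $u_\beta\ge0$. We also have $v_\beta<u_\beta$. This holds by monotonicity if $a+1\le\xi_\beta$, and otherwise because $v_\beta<0$ by Fact~\ref{fact:meixner}(a). So we may define
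\[
R_\beta=\frac{\beta v_\beta}{v_\beta-u_\beta}\le\beta .
\]
For $1\le\beta<e+m$, Fact~\ref{fact:meixner}(c) at $x=a+1$ gives
\begin{equation}\label{eq:R}
R_{\beta+1}=a+1+\frac{t(\beta+m)v_\beta}{tv_\beta-u_\beta}=a+1+H_\beta(R_\beta),\qquad
H_\beta(R)=\frac{t(\beta+m)R}{\beta-\eta R}.
\end{equation}
The function $H_\beta$ is strictly increasing on $R\le\beta$.

Let $j_0=\max\{0,-e\}$, so that $j_0<h$. We claim that
\begin{equation}\label{eq:base}
R_{e+j_0+1}\le a+1 .
\end{equation}
If $e\ge1$, then $v_e\ge0$, so $R_e\le0$ and~\eqref{eq:R} applies. If $e\le0$, the left side is $R_1=a+1-m/y$.

\paragraph{Step 2: a comparison sequence.}
Let $C=mt-\eta e$. For $j_0\le j\le m$, let $r_j$ be the larger root of
\begin{equation}\label{eq:r}
\eta r^2+Cr=j(e+j).
\end{equation}
The right side is nonnegative and increasing in $j$, so the same holds for $r_j$. At $r=e+j$, the left side is increasing and equals $(e+j)(\eta j+mt)$. Hence $r_j\le e+j$, with equality when $j=m$. For $j>j_0$, equation~\eqref{eq:r} can be rewritten as
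\begin{equation}\label{eq:Hr}
H_{e+j}(r_j)=r_j+j .
\end{equation}
We claim that
\begin{equation}\label{eq:convex}
r_{j+1}-2r_j+r_{j-1}\le1\qquad(j_0<j<m).
\end{equation}
In this range, $m\ge2$, $j\ge1$ and $\beta:=e+j\ge1$. Put $\delta_\pm=r_{j\pm1}-r_j$ and $\sigma=2\eta r_j+C$, so that $\sigma\ge\max\{0,C\}$. Subtracting instances of~\eqref{eq:r} gives
\[
\eta\delta_\pm^2+\sigma\delta_\pm=1\pm(\beta+j).
\]
Suppose $\delta_++\delta_->1$. Then $\delta_+>1$, because $\delta_-\le0$. Adding the two equations gives $\eta\delta_+^2+\sigma\le2$. Therefore
\[
\beta+2\le\delta_+(\eta\delta_++\sigma)\le2\delta_+,
\]
and so $\eta\delta_+^2\ge\eta(\beta+2)^2/4>\eta(\beta+1)$. But
\[
\sigma\ge C\ge2t-\eta(\beta-1)=2-\eta(\beta+1).
\]
These two bounds contradict $\eta\delta_+^2+\sigma\le2$, which proves~\eqref{eq:convex}.

\paragraph{Step 3: the inequality $R_b\le r_h$.}
Define
\[
\Delta_j=R_{e+j}-r_j\quad(j_0<j\le m),\qquad
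E_j=a+1+j+r_j-r_{j+1}\quad(j_0\le j<m).
\]
By~\eqref{eq:convex}, $E_j$ is nondecreasing. By~\eqref{eq:base}, $\Delta_{j_0+1}\le E_{j_0}$. For $j_0<j<m$, equations~\eqref{eq:R} and~\eqref{eq:Hr} give
\[
\Delta_{j+1}-E_j=H_{e+j}(R_{e+j})-H_{e+j}(r_j),
\]
which has the same sign as $\Delta_j$.

Suppose some $\Delta_j$ is positive, and take the first such $j$. Then $E_{j-1}\ge\Delta_j>0$, so every later $E_i$ is positive. By induction, every later $\Delta_i$ is positive too. This is impossible, since $\Delta_m=R_{e+m}-(e+m)\le0$. In particular $\Delta_h\le0$, that is, $R_b\le r_h$.

\paragraph{Step 4: the roots.}
We have $0<r_h\le b$. Let
\[
\gamma=\frac{b-r_h}{r_h}\ge0,\qquad\phi(x)=M_b(x)+\gamma M_b(x+1).
\]
We take $x_1<\dots<x_b$ to be the zeros of $\phi$, which will turn out to be real. Once the gaps are known to exceed $1$, equation~\eqref{eq:roots} is equivalent to
\begin{equation}\label{eq:ratio}
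-\phi(x_i+1)/\phi(x_i-1)=\Omega_h(x_i)/t .
\end{equation}
If $k=0$, then $\gamma=0$ and $\Omega_m(x)=x/(x+m)$. In this case the lemma follows from $\xi_b\ge a$, Fact~\ref{fact:meixner}(a) and~\eqref{eq:diff}.

Now let $k>0$. In terms of $\gamma$, equation~\eqref{eq:r} for $j=h$ becomes
\begin{equation}\label{eq:gamma}
(1+\gamma)(tk-\gamma h)=\gamma\eta b,
\end{equation}
and so $\gamma>0$. Let $\zeta_1<\dots<\zeta_b$ be the zeros of $M_b$. By Fact~\ref{fact:meixner}(a), $\phi(\zeta_i-1)$ has sign $(-1)^{i-1}$ and $\phi(\zeta_i)$ has sign $(-1)^i$. So $\phi$ has exactly one zero $x_i$ in each interval $(\zeta_i-1,\zeta_i)$, and it has sign $(-1)^i$ on $(x_i,x_{i+1})$. Here we set $x_i=\infty$ for $i>b$.

By Step 3,
\[
r_h\,\phi(a)=(u_b-v_b)(r_h-R_b)\ge0 .
\]
Since $a\le\zeta_1<x_2$, this forces $a\le x_1$.

At a zero $x$ of $\phi$ we have $M_b(x)=-\gamma M_b(x+1)$. Substituting this into~\eqref{eq:diff} at $x$ and at $x+1$ gives
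\[
x\,\phi(x-1)=-W(x)M_b(x+1),\qquad t(x+m+1)\,\phi(x+1)=W(x+1)M_b(x+1),
\]
where, by~\eqref{eq:gamma},
\[
W(x)=(1+\gamma)\big(t(x+m)+\gamma x\big)-\gamma\eta b=(1+\gamma)(t+\gamma)(x+h).
\]
Since $x_i+1\in(\zeta_i,\zeta_i+1)$, the number $M_b(x_i+1)$ is nonzero and has sign $(-1)^i$. Dividing the two identities gives~\eqref{eq:ratio}. The second identity also shows that $\phi(x_i+1)$ has sign $(-1)^i$. For $i<b$ we have $x_i+1<\zeta_{i+1}<x_{i+2}$, so this sign forces $x_i+1<x_{i+1}$. \qed

\subsection{Proofs of the corollaries}\label{sec:cor}

Put $B=n+1$. For admissible $L$, write $a=L+1$, $b=B-mL$ and $y_L=(1-\tau_L)/\tau_L$. By Theorem~\ref{thm:main}, $(1-\Fs)/\Fs=\min_Ly_L$.

By~\eqref{eq:rec}, $\eta\xi_a$ is the smallest eigenvalue of the $a\times a$ matrix $J$ given by
\[
(Jw)_j=\big(j+t(j+m)\big)w_j-t(j+m)w_{j+1}-jw_{j-1},\qquad0\le j\le L,\quad w_a=0 .
\]
Symmetrizing $J$ and using Fact~\ref{fact:meixner}(b), we find that at $t=\tau_L$,
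\begin{equation}\label{eq:var}
\eta b=\min_{\|w\|=1}\ \sum_{j=0}^L\Big(\sqrt{t(j+m)}\,w_j-\sqrt{j+1}\,w_{j+1}\Big)^2 .
\end{equation}

We also use the Euler--Rayleigh inequalities. Let $s_1$ and $s_2$ be the sums of the first and second powers of the reciprocal zeros of $y\mapsto M_b(a)$. The first two nonconstant coefficients give $s_1=ab/m$ and $s_2/s_1=(ab+m(a+b-1))/(md)$. All the zeros are positive and $y_L$ is the smallest, so $1/s_1\le y_L\le s_1/s_2$. Thus
\begin{equation}\label{eq:ER}
\frac m{ab}\le y_L\le\frac{md}{b(a+m)} .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In this notation, $Y=m^3/(B(B+md))$.

\emph{Lower bound.} Let $t=\tau_L$, let $w$ attain the minimum in~\eqref{eq:var}, and let $\bar\jmath=\sum_jjw_j^2\le L$. The triangle inequality gives $\sqrt{t(\bar\jmath+m)}\le\sqrt{\bar\jmath}+\sqrt{\eta b}$. Squaring, we find that for every $\theta>0$,
\[
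tm\le(\theta+\eta)L+(1+1/\theta)\eta b .
\]
Choose $\theta$ so that $(\theta+\eta)/m=(1+1/\theta)\eta$, and call this common value $\kappa$. Since $mL+b=B$, we get $\kappa\ge tm/B$. Eliminating $\theta$ gives $\eta=m\kappa^2/(t+d\kappa)$, which is increasing in $\kappa$. Substituting $\kappa\ge tm/B$ yields $\eta\ge tY$, that is, $y_L\ge Y$.

\emph{The factor $8$.} For $L=\lfloor n/(2m)\rfloor$ we have $a\ge B/(2m)$ and $b\ge B/2$. Since $d\le2m$, \eqref{eq:ER} gives $y_L\le4m^2d/(B(B+2m^2))\le8Y$.

\emph{The factor $1+O(d^{-1/2})$.} We may assume $m\ge64$. If $B\le m^{3/2}$, then $y_0=m/B\le(1+2/\sqrt m)Y$. Otherwise, put
\[
c=\frac B{m^2},\qquad\ell=\frac{c^2}{2c+1},\qquad I=\lceil c\sqrt m\rceil\le2c\sqrt m,\qquad L=\lceil m\ell\rceil+I-1 .
\]
Since $c-\ell=c(c+1)/(2c+1)\ge c/2$,
\[
b\ge m^2(c-\ell)(1-4/\sqrt m)\ge m^{3/2}/4 .
\]
So $L$ is admissible, and~\eqref{eq:ER} gives $y_L\le4/\sqrt m$ and $ay_L\le md/b\le m-1$. Hence, at $t=\tau_L$ and for $m\ell\le j\le L$,
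\[
0\le\sqrt{t(j+m)}-\sqrt{j+1}\le\sqrt{m\ell+m}-\sqrt{m\ell}=\sqrt{\frac m{2c+1}}=:\rho .
\]
In~\eqref{eq:var}, take the unit vector $w$ with $w_{L+1-i}\propto\sin(\pi i/(I+1))$ for $1\le i\le I$ and all other entries zero. It satisfies $\sum_j(w_j-w_{j+1})^2\le\pi^2/I^2$. Moreover, $a\le m\ell+2I\le6c^2\rho^2$. By the triangle inequality,
\[
\sqrt{\eta b}\le\rho+\pi\sqrt a/I\le\rho\,(1+8/\sqrt m).
\]
Finally, $\rho^2/(m^2(c-\ell))=m^3/(B(B+m^2))\le(1+1/m)Y$. Therefore $y_L=\eta(1+y_L)\le(1+O(m^{-1/2}))Y$.

\emph{Fixed $d$.} Substitute $y=x/(ab)$. As $a,b\to\infty$, the polynomial $M_b(a)$ converges locally uniformly in $x$ to
\[
\sum_{j\ge0}\frac{(-x)^j}{(m)_j\,j!}=\Gamma(m)\,x^{-(m-1)/2}J_{m-1}(2\sqrt x).
\]
By Hurwitz's theorem, $ab\,y_L\to j_{m-1,1}^2/4$. For the optimal $L$, both $a$ and $b$ tend to infinity with $n$, because $m/(ab)\le y_L=O(n^{-2})$ and $a,b\le B$. Since $ma+b=n+d$, we have $ab\le(n+d)^2/(4m)$, with asymptotic equality at $L=\lfloor n/(2m)\rfloor$. Hence $n^2\min_Ly_L\to mj_{m-1,1}^2$.
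\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:query}]
The upper bound is due to~\cite{Che25}. For the lower bound, we convert a bounded-error protocol into one with small expected infidelity, at a constant-factor cost.

Let $q(\sigma)=\min\{d^{3/2}/\sigma,d/\sigma^2\}$. The squared trace distance between pure states is their infidelity. By Corollary~\ref{cor:rate}, mean squared error $\sigma^2$ can be achieved with at most $8q(\sigma)$ queries. If $\sigma^2\le1/2$, it requires $n+1\ge q(\sigma)/16$.

We use the standard median rule: given several estimates, return the one that is the centre of the smallest ball containing a majority of them. If a majority lie within $s$ of the true state, the result lies within $3s$.

Suppose a protocol achieves error $\eps$ with probability $2/3$ using $n_0$ queries. Let $\kappa\ge2$ be a constant, to be fixed below. We form two independent estimates.
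\begin{itemize}
\item The median $\psi$ of $O(\log\kappa)$ runs of this protocol. Its error is at most $3\eps$, except on an event $\mathcal F$ of probability at most $\kappa^{-4}$.
\item The median $\varphi$ of five runs of Protocol 1, each with mean squared error at most $(\kappa\eps)^2$. This costs at most $40q(\eps)/\kappa$ queries. Its error $X$ satisfies $\Pr[X>3s]\le10(\kappa\eps/s)^6$, so $\E X^4=O(\kappa^4\eps^4)$.
\end{itemize}
Output $\psi$ if it lies within $2\kappa^2\eps$ of $\varphi$, and output $\varphi$ otherwise. The squared error is at most
\[
9\eps^2+X^2\,\mathbf 1[X>\kappa^2\eps]+\mathbf 1_{\mathcal F}\,(X+2\kappa^2\eps)^2 .
\]
Its mean is at most $C^2\eps^2$, for an absolute constant $C\ge1$ that does not depend on $\kappa$. If $C^2\eps^2\le1/2$, it follows that
\[
O(n_0\log\kappa)+\frac{40\,q(\eps)}\kappa+1\ge\frac{q(C\eps)}{16}\ge\frac{q(\eps)}{16C^2}.
\]
Take $\kappa=1280C^2$ and $\eps_0=1/(64C^2)$. Since $q(\eps)\ge1/\eps$, we obtain $n_0=\Omega(q(\eps))$.
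\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Set $t=\tau_0=B/(B+m)$. The condition in the corollary is $B(B-m)>m^2(m+1)$. If it holds, then $L=1$ is admissible and
\[
M_2(B-m)=\frac{m^2(m+1)-B(B-m)}{(m+1)B^2}<0 .
\]
So $\xi_2<B-m$, and Fact~\ref{fact:meixner}(b) gives $\tau_1>\tau_0$.

If the condition fails, then $B(B+m)\le m(2B+m+m^2)$. Take any admissible $L\ge1$, and define $w_0=1$ and $w_{j+1}=w_j\,m(L-j)/B$. Then $w_0,\dots,w_L>0$ and $w_a=0$. Direct substitution gives
\[
(B+m)\left(\frac{(Jw)_j}{w_j}-\eta b\right)=j\left[2B+m+m^2-m(L-j)-\frac{B(B+m)}{m(L-j+1)}\right].
\]
For $j=L$, the bracket is nonnegative by assumption. For $j<L$, it is at least $\frac12(2B+m+m^2)-mL>0$. The off-diagonal entries of $J$ are nonpositive, so $Jw\ge\eta bw$ implies that the smallest eigenvalue of $J$ is at least $\eta b$. Thus $\xi_a\ge b$, and Fact~\ref{fact:meixner}(b) gives $\tau_L\le\tau_0$.
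\end{proof}

\end{document}
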